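\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\tr}{\operatorname{tr}}

\title{Polynomial-Factor Hardness of Low-Multilinear-Rank Tensor Approximation from the Exponential Time Hypothesis via Quasi-Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
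We study the approximation of an order-$d$ tensor by a tensor of prescribed multilinear rank. The truncated higher-order singular value decomposition comes within a factor $d$ of the optimal squared error. We prove that a loss polynomial in $d$ is unavoidable under the Exponential Time Hypothesis: there is an absolute constant $c>0$ such that, for every large fixed $d$, no algorithm running in time polynomial in the number of tensor entries achieves the factor $d^c$. The proof builds quasi-random hypergraphs whose uniformity is an absolute constant while their error is an arbitrarily small constant. For tensors given in compressed form, we also prove that rounding is NP-hard within $d^{1/(\log\log d)^{O(1)}}$ in the hierarchical Tucker format and within $\Omega(\log d)$ in the tensor-train format.
\end{abstract}

\section{Introduction}

Low-rank tensor approximation is a basic step in multilinear principal component analysis, model compression, and tensor completion and regression. Given $\T\in\mathbb R^{n_1\times\cdots\times n_d}$ and ranks $\boldsymbol r=(r_1,\ldots,r_d)$, the Tucker approximation problem is
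\begin{equation}
\OPT(\T,\boldsymbol r):=\min_{\X}\|\T-\X\|_F^2
\quad\text{subject to}\quad
\operatorname{rank}(\X_{(i)})\le r_i,\quad i=1,\ldots,d.
\label{eq:problem}
\end{equation}

The usual method is the truncated higher-order singular value decomposition (HOSVD) \cite{DDV}. It treats each mode separately and returns a feasible $\X$ with
\begin{equation}
\|\T-\X\|_F^2\le d\cdot\OPT(\T,\boldsymbol r).
\label{eq:hosvd}
\end{equation}
The corresponding factors are $2d-3$ for the hierarchical Tucker (HT) format \cite{Gra} and $d-1$ for the tensor-train (TT) format \cite{Ose}. Iterative recovery methods truncate at every step, so these factors enter their guarantees too.

Fahrbach and Ghadiri \cite{FG} ask whether an algorithm polynomial in $n_1\cdots n_d$ can improve \eqref{eq:hosvd}, or whether a standard complexity assumption forbids this. The same question for general tree formats appears in \cite[Section~6.1]{Simons}. We determine the type of growth in $d$. Under the Exponential Time Hypothesis (ETH) \cite{IP}, the best polynomial-time factor for \eqref{eq:problem} is $d^{\Theta(1)}$. Constant and polylogarithmic factors are therefore impossible. Our exponent is small, and we do not prove that the exact factor $d$ is optimal.

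The main ingredient is a gap problem for $k$-uniform hypergraphs. In the first case, a vertex set of density about $\beta$ contains a fraction about $\beta^{k-1/2}$ of the hyperedges. In the second case, no vertex set contains many more hyperedges than a random set of the same density. A tensor of order about $\beta^{-k}$ turns this into an approximation gap of about $\beta^{-1/(2k)}$. The gap is polynomial in the order provided that $k$ stays fixed as $\beta\to0$.

\paragraph{Related work}
Solving \eqref{eq:problem} exactly is NP-hard even for rank $(1,1,1)$ \cite{HL}. Fahrbach and Ghadiri \cite{FG} show that the factor $d$ is tight for HOSVD, its sequential variant, and higher-order orthogonal iteration. Their examples concern these three algorithms. Factors close to one are achievable with larger output ranks or with time exponential in the ranks \cite{SWZ,MWZ}. We know of no published hardness factor for \eqref{eq:problem} that grows with $d$.

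Our hypergraph construction follows the plan of Khot's quasi-random PCP \cite{Khot}. That plan starts from the minimum distance problem, encodes it by homogeneous constraints on polynomials using sum-check \cite{LFKN}, and analyzes a Hadamard-type test. Khot's theorem concerns sets of density one half, with an error tied to the number of queries. Khot and Saket \cite{KS} later obtained arbitrarily large constant gaps for bipartite expansion. We need a polynomial relation between the gap and the density parameter. We obtain it by letting completeness decay along an expander walk \cite{AFWZ}, which leaves the degrees of the polynomials and the number of queries unchanged. The list argument in our HT result is the standard one for minimum monotone satisfying assignment \cite{DS,Hir}.

\paragraph{Contributions}
\begin{itemize}
\item We construct $0/1$ tensors for which \eqref{eq:problem} equals a discrete coverage problem, although the approximant may use arbitrary subspaces.
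\item We construct quasi-random hypergraphs of constant uniformity with arbitrarily small constant error. Under ETH, they rule out the factor $d^c$ for dense Tucker and HT approximation at every large fixed order.
\item Assuming only $\mathrm P\ne\mathrm{NP}$, we prove an almost polynomial lower bound for HT rounding and a logarithmic one for TT rounding. Hence neither operation admits a factor independent of the order.
\end{itemize}

\noindent\textbf{Paper Outline.}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:red} describes the reduction. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:end} lists the remaining questions. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. Random choices from finite sets are uniform, and $\dens(S)$ is the fraction of its ground set that $S$ occupies. Logarithms are binary. The degree of a polynomial map is the largest total degree of its components. We often use the Schwartz--Zippel bound: a nonzero polynomial of degree $\Delta$ over a field of size $q$ vanishes on at most a $\Delta/q$ fraction of the points.

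\subsection{Tensor formats and approximation factors}

For $I\subset[d]$, the unfolding $\X_{(I)}$ is the matrix whose rows are indexed by the modes in $I$ and whose columns are indexed by the other modes. A format bounds the ranks of a family of unfoldings. The Tucker format uses the singletons. The HT format uses the non-root nodes of a binary tree whose leaves are the singletons. The TT format uses the proper prefixes of $[d]$.

In each format, $\OPT$ denotes the least squared Frobenius error under the given rank bounds. An algorithm \emph{achieves the factor $\alpha$} if it always returns a feasible $\X$ with $\|\T-\X\|_F^2\le\alpha\OPT$. In the \emph{dense} problem, the input lists all entries of $\T$. In the \emph{rounding} problem, input and output are given by their HT or TT representations, and $d$ is part of the input. In both problems the ranks are part of the input, and the error of a solution can be evaluated in polynomial time.

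\subsection{Complexity assumptions and tools}

Throughout, $\varphi$ is a 3-CNF formula with $N$ variables and $O(N^3)$ clauses. ETH implies that satisfiability cannot be decided in time $2^{o(N)}$. The dense result uses three known facts.

\begin{proposition}[Minimum distance, \cite{CW,AK}]
\label{prop:mdp}
There are a constant $\gamma>1$ and a deterministic polynomial-time map from $\varphi$ to a binary linear code and a positive integer $w$, at most the length of the code, with the following property. The minimum distance is at most $w$ if $\varphi$ is satisfiable, and at least $\gamma w$ otherwise.
\end{proposition}

\begin{proposition}[Expander walks, \cite{AFWZ,HLW}]
\label{prop:walk}
For every $\lambda>0$ there are explicit regular multigraphs on $n^2$ vertices, for all $n$, whose degree depends only on $\lambda$ and which satisfy the following. A random walk with $j$ vertices and a uniform start stays inside a given set of density $\mu>6\lambda$ with probability between $(\mu-2\lambda)^j$ and $(\mu+2\lambda)^j$.
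\end{proposition}

A random line in $\F^m$ is a map $\mu\mapsto z+\mu z'$ with random $z,z'\in\F^m$. The \emph{degree-$\Delta$ line agreement} of a function on $\F^m$ is the expectation, over a random line, of its largest fractional agreement with a polynomial in $\mu$ of degree at most $\Delta$.

\begin{proposition}[Low-degree test, \cite{AS,HKSS}]
\label{prop:ldt}
There is an absolute constant $C_0\ge1$ with the following property. Let $|\F|\ge(2m\Delta/\varepsilon)^{C_0}$, and let $f:\F^m\to\F$ have degree-$\Delta$ line agreement at least $\varepsilon$. Then $f$ agrees with a polynomial of degree at most $\Delta$ on at least an $(\varepsilon/2)^{C_0}$ fraction of $\F^m$.
\end{proposition}

The next two facts are needed only for rounding.

\begin{proposition}[Low-error PCP, \cite{DHK}]
\label{prop:pcp}
Satisfiability has a polynomial-time nonadaptive PCP verifier with $O(\log N)$ random bits, perfect completeness, and soundness error at most $1/N$. It makes $Q\le(\log\log N)^{O(1)}$ queries over an alphabet $\Sigma$ with $|\Sigma|^Q\le N^{O(1)}$.
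\end{proposition}

\begin{proposition}[Set cover, \cite{RS,DSt}]
\label{prop:cover}
For some $c_0>0$, it is NP-hard to approximate the minimum size of a cover of a universe $U$, chosen from $M$ given sets, within the factor $c_0\log(M|U|)$.
\end{proposition}

\section{The Reduction}
\label{sec:red}

\subsection{Coverage tensors}

\begin{definition}[Coverage system]
A coverage system consists of finite sets $\Omega$ and $\Xi$, maps $\pi_j:\Omega\times\Xi\to\Sigma_j$, and integer budgets $0\le\nu_j\le|\Sigma_j|$, for $j\in[h]$. A solution chooses sets $E_j\subseteq\Sigma_j$ with $|E_j|=\nu_j$. Its loss is
\[
\loss(E_1,\ldots,E_h):=\Pr_{\omega,\xi_1,\ldots,\xi_h}\bigl[\pi_j(\omega,\xi_j)\in E_j\text{ for some }j\bigr].
\]
With $e_\sigma$ denoting a standard basis vector, the coverage tensor is the $0/1$ tensor of order $2h+1$ given by
\begin{equation}
\T:=\sum_{\omega\in\Omega}e_\omega\otimes\bigotimes_{j=1}^h\Bigl(\sum_{\xi\in\Xi}e_{\pi_j(\omega,\xi)}\otimes e_\xi\Bigr).
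\label{eq:tensor}
\end{equation}
The mode indexed by $\Sigma_j$ has target rank $|\Sigma_j|-\nu_j$. All other modes have full target rank.
\end{definition}

\begin{lemma}[Exact correspondence]
\label{lem:exact}
For a coverage tensor, $\OPT(\T,\boldsymbol r)=\|\T\|_F^2\cdot\min\loss(E_1,\ldots,E_h)$.
\end{lemma}

\begin{proof}
A feasible tensor is fixed by orthogonal projectors $P_j$ of rank $|\Sigma_j|-\nu_j$ on the constrained modes. For given projectors, the best approximant is the projection of $\T$. After projection, the terms of \eqref{eq:tensor} for distinct $(\omega,\xi_1,\ldots,\xi_h)$ are still orthogonal, because the unconstrained modes record these indices. The squared error is therefore
\[
\|\T\|_F^2\Bigl(1-\E\prod_{j=1}^h(P_j)_{\sigma_j\sigma_j}\Bigr),\qquad \sigma_j=\pi_j(\omega,\xi_j).
\]
This expression is affine in the diagonal of each $P_j$. That diagonal lies in the polytope of vectors in $[0,1]^{\Sigma_j}$ with sum $|\Sigma_j|-\nu_j$, whose vertices are diagonals of coordinate projectors. We can thus replace the projectors one at a time by coordinate projectors without increasing the error. Let $E_j$ be the set of deleted coordinates.
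\end{proof}

For a solution, define the load $\theta(\omega):=\sum_j\Pr_\xi[\pi_j(\omega,\xi)\in E_j]$ and the heavy set $R:=\{\omega:\theta(\omega)\ge1\}$. Since the $\xi_j$ are independent,
\begin{equation}
\loss\ge\E\bigl[1-e^{-\theta}\bigr]\ge\tfrac12\bigl(\dens(R)+\E[\theta\,\mathbf 1_{\Omega\setminus R}]\bigr).
\label{eq:load}
\end{equation}

\subsection{Construction of the hypergraph}
\label{sec:hyper}

The construction has two integer parameters, $K\ge2$ and $t\ge3$. Later, $K$ will be an absolute constant and $t$ will depend on the order $d$. Both are fixed as $N\to\infty$, and all statements are for sufficiently large $N$. Put $s:=\lceil N^{1/5}\rceil$.

\subsubsection{Step 1: a code with polynomially related gap}

\begin{lemma}[Amplified code]
\label{lem:code}
There are integers $D,D'\ge2$, of size $O(\log K)$ and independent of $t$ and $N$, for which the following holds. From $\varphi$ one can compute in polynomial time a field $\F$ of characteristic two and size $q\in[N^{C_0+1},N^{O(\log K)}]$, and a matrix $G$ over $\F$ with exactly $s^D$ columns and at most $s^{D'}$ rows, such that:
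\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, then for some $y\ne0$ at least a $2^{-t}$ fraction of the entries of $Gy$ vanish;
\item[(b)] otherwise, for every $y\ne0$ at most a $2^{-Kt}+1/N$ fraction of them vanish.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:code}.

\subsubsection{Step 2: a homogeneous test on polynomial maps}

Index the columns of $G$ by $[s]^D$ and its rows by a subset of $[s]^{D'}$. Put $\Delta:=D'+2D$ and $m:=\Delta s$. Write a point of $\F^m$ as
\[
x=(u^1,\ldots,u^{D'},a^1,\ldots,a^D,b^1,\ldots,b^D),
\]
with every block in $\F^s$, and define
\[
\widetilde G(x):=\sum_{i,l}G_{il}\prod_{j=1}^{D'}u^j_{i_j}\prod_{j=1}^Da^j_{l_j}.
\]
Let $x^{(0)}$ be $x$ with all $u$-blocks and $a$-blocks set to zero. For $j\in[D]$, let $x^{(j)}$ be $x$ with $a^j$ and $b^j$ set to zero. For a row $i$, let $x_i^*$ be the point with $u^j=e_{i_j}$ for all $j$ and all other blocks zero.

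Put $L:=1+Ds+Ds^2$. We view a map $F:\F^m\to\F^L$ as a scalar $Y$, vectors $B_1,\ldots,B_D\in\F^s$, and matrices $A_1,\ldots,A_D\in\F^{s\times s}$, all depending on $x$. Consider the following equations for $j\in[D]$, in which $\tr A_0$ stands for $\widetilde G\,Y$:
\begin{equation}
\begin{aligned}
Y(x)&=Y(x^{(0)}),\\
B_j(x)&=B_j(x^{(j)}), & b^j\cdot B_j(x)&=Y(x),\\
A_j(x)&=A_j(x^{(j)}), & (a^j)^TA_j(x)\,b^j&=\tr A_{j-1}(x).
\end{aligned}
\label{eq:ident}
\end{equation}

The \emph{test} picks a random point $x$ and a random row $i$. It accepts if \eqref{eq:ident} holds at $x$ and $\tr A_D(x_i^*)=0$. Thus it reads $F$ at $g:=D+3$ points $o_1,\ldots,o_g$, and accepts exactly when the values lie in a linear subspace $W\subseteq(\F^L)^g$ determined by its random choices.

\begin{lemma}[Completeness and soundness of the test]
\label{lem:test}
If $\varphi$ is satisfiable, some nonzero polynomial map of degree at most $\Delta$ is accepted with probability at least $2^{-t}$. Otherwise, every such map is accepted with probability at most $2^{1-Kt}$.
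\end{lemma}

\begin{proof}
We first find the maps for which \eqref{eq:ident} holds identically. The first line says that $Y$ depends only on the $b$-blocks. The second says that $Y$ is a linear form in each $b^j$, with coefficient vector $B_j$. Hence $Y=\sum_ly_l\prod_jb^j_{l_j}$ for a unique $y\in\F^{s^D}$, and $y$ determines every $B_j$.

The third line says that $A_j$ is the coefficient matrix of $\tr A_{j-1}$ as a bilinear form in $(a^j,b^j)$. By induction on $j$,
\[
\tr A_j=\sum_i\ \sum_{l,l':\ l_v=l'_v\text{ for }v\le j}G_{il}\,y_{l'}\prod_{v=1}^{D'}u^v_{i_v}\prod_{v>j}a^v_{l_v}b^v_{l'_v}.
\]
These formulas give exactly one solution $F_y$ for each $y$. It has degree at most $\Delta$, it is zero if and only if $y=0$, and $\tr A_D(x_i^*)=(Gy)_i$. Lemma~\ref{lem:code} now gives both claims for the maps $F_y$.

Any other map of degree at most $\Delta$ violates a polynomial identity of degree at most $2\Delta$. It is accepted with probability at most $2\Delta/q=o(1)$.
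\end{proof}

\subsubsection{Step 3: sampling a hyperedge}

Fix distinct $\lambda_1,\ldots,\lambda_g\in\F$. Put $Z(\lambda):=\prod_j(\lambda-\lambda_j)$ and $\F^\circ:=\F\setminus\{\lambda_1,\ldots,\lambda_g\}$. Let $\mathcal P$ be the space of polynomials in $(\lambda,\mu)$ of degree at most $g\Delta$ in $\lambda$ and at most $\Delta$ in $\mu$. Define
\begin{equation}
\kappa:=\dim\mathcal P=(g\Delta+1)(\Delta+1),\qquad k:=2\kappa+1=O(\log^3K).
\label{eq:k}
\end{equation}
A tuple of $\kappa$ points of $\F^2$ is \emph{interpolating} if evaluation at these points is a bijection $\mathcal P\to\F^\kappa$.

The vertex set is $V:=\F^m\times\F^L$. A hyperedge is an ordered $k$-tuple of vertices, drawn as follows.
\begin{enumerate}
\item Draw $o_1,\ldots,o_g$ and $W$ from the test. Let $o(\lambda)$ be the curve of degree less than $g$ with $o(\lambda_j)=o_j$. Draw $z,z'\in\F^m$ and set
\[
\Gamma(\lambda,\mu):=o(\lambda)+Z(\lambda)z+\mu z'.
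\]
Call $P\in\mathcal P^L$ \emph{admissible} if $(P(\lambda_j,0))_{j\in[g]}\in W$.
\item Draw independent $\tau_1,\ldots,\tau_k\in\F^\circ\times\F$ and set $p_i:=\Gamma(\tau_i)$. Call the draw \emph{generic} if $(\tau_1,\ldots,\tau_\kappa)$ and $(\tau_{\kappa+1},\ldots,\tau_{2\kappa})$ are both interpolating.
\item For a generic draw, let $\mathcal K:=\{(P(\tau_i))_{i\in[k]}:P\text{ admissible}\}$, a subspace of $(\F^L)^k$. Otherwise let $\mathcal K:=\{0\}$.
\item Draw $(c_1,\ldots,c_k)\in\mathcal K^\perp$ and output $((p_1,c_1),\ldots,(p_k,c_k))$.
\end{enumerate}

Let $\mathcal H$ be the multiset that lists all outcomes, with each choice in the last step repeated $|\mathcal K|$ times. A uniform element of $\mathcal H$ has the distribution just described. The size of $\mathcal H$ is a multiple of $q^{kL}$. Since $m+L=O(N^{2/5})$, it can be listed in time $2^{O(N^{2/5}\log N)}$.

Each $(p_i,c_i)$ is uniform on $V$. Indeed, $p_i$ is uniform because $Z$ does not vanish on $\F^\circ$. Also, $\mathcal K$ has no nonzero element supported on the single index $i$, since in a generic draw one of the two interpolating tuples avoids $i$. So $c_i$ is uniform given the choices in the first two steps. In particular, every vertex $v$ has the same number of \emph{incidences}, that is, pairs $(e,i)\in\mathcal H\times[k]$ such that $v$ is the $i$-th vertex of $e$.

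\subsection{Parameters and the complete reduction}

Put $C_1:=7C_0+4$. By \eqref{eq:k}, we can fix an absolute constant $K$ such that
\begin{equation}
K\ge3k(C_1+2).
\label{eq:K}
\end{equation}
From now on $k$ is an absolute constant. In particular, it does not depend on $t$. Set
\[
\beta:=4^{-t},\qquad \delta:=\tfrac12\beta^{k-1/2},\qquad h:=2k/\delta=4k\,2^{t(2k-1)}.
\]
Algorithm~\ref{alg:red} summarizes the reduction.

\begin{algorithm}[htbp]
\caption{Reduction from satisfiability to Tucker approximation of order $d$}
\label{alg:red}
\begin{algorithmic}[1]
\State Set $t=\lfloor(\log d)/(2k)\rfloor$ and build $(V,\mathcal H)$ from $\varphi$.
\State Set $\Omega=V$, and let $\Xi$ enumerate the incidences at a vertex.
\State For $j\in[h]$, set $\Sigma_j=\mathcal H$ and $\nu_j=\delta|\mathcal H|$. Repeated hyperedges count as distinct symbols.
\State Let $\pi_j(v,\xi)$ be the hyperedge in the $\xi$-th incidence at $v$.
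\State \textbf{Output} the coverage tensor and its target ranks, padded to order $d$ with modes of size one.
\end{algorithmic}
\end{algorithm}

For large $d$ we have $t\ge3$ and $2h+1\le8kd\,2^{-t}+1\le d$, so the padding is possible. The budgets are integers because $1/\delta$ is a fixed power of two and $q^{kL}$ divides $|\mathcal H|$.

\section{Hardness Analysis}
\label{sec:main}

\subsection{Quasi-Randomness of the Hypergraph}

For $S\subseteq V$, let $\mathcal H(S)$ be the fraction of hyperedges whose vertices all lie in $S$.

\begin{proposition}[Quasi-randomness at constant uniformity]
\label{prop:quasi}
For every fixed $t\ge3$ and all large $N$:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, some $S\subseteq V$ has $\dens(S)\le2\beta$ and $\mathcal H(S)\ge\delta$;
\item[(b)] otherwise, every $S\subseteq V$ has $\mathcal H(S)\le\dens(S)^k+\beta^k$.
\end{enumerate}
\end{proposition}

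The proof is in Appendix~\ref{app:quasi}.

\subsection{Main Theorems}

\begin{theorem}[Dense Tucker approximation]
\label{thm:dense}
There are absolute constants $c>0$ and $d_0$ such that, under ETH, the following holds for every fixed $d\ge d_0$. No algorithm with running time polynomial in $n_1\cdots n_d$ achieves the factor $d^c$ for problem \eqref{eq:problem}, even on tensors with entries in $\{0,1\}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:red}. Suppose first that $\varphi$ is satisfiable. Take $S$ from Proposition~\ref{prop:quasi}(a), and let each $E_j$ consist of $\delta|\mathcal H|$ hyperedges inside $S$. Then $\pi_j(v,\xi)\in E_j$ implies $v\in S$. Hence the loss is at most $2\beta$.

Suppose next that $\varphi$ is unsatisfiable, and consider any solution with heavy set $R$. If $\dens(R)\ge(\delta/4)^{1/k}$, then \eqref{eq:load} gives $\loss\ge\frac12(\delta/4)^{1/k}$.

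Otherwise, Proposition~\ref{prop:quasi}(b) gives $\mathcal H(R)\le\delta/4+\beta^k\le\delta/2$, where we used $t\ge3$. So at least $\delta|\mathcal H|/2$ hyperedges of each $E_j$ have a vertex outside $R$. A random pair $(v,\xi)$ is a uniform incidence, and therefore
\[
\E[\theta\,\mathbf 1_{V\setminus R}]\ge h\cdot\frac{\delta}{2k}=1.
\]
Now \eqref{eq:load} gives $\loss\ge\frac12$. Since $\delta/4=\beta^k2^t/8$ and $k\ge3$, in both cases
\[
\loss\ge\tfrac12(\delta/4)^{1/k}\ge\tfrac14\beta\,2^{t/k}.
\]

By Lemma~\ref{lem:exact}, our bounds on $\OPT/\|\T\|_F^2$ for satisfiable and unsatisfiable formulas differ by the factor
\[
2^{t/k}/8\ge d^{1/(2k^2)}/16.
\]
This exceeds $d^c$ for $c:=1/(3k^2)$ and large $d$. For fixed $d$, the tensor has $2^{O(N^{2/5}\log N)}$ entries and can be written down within a time bound of the same form. An algorithm as in the statement would thus decide satisfiability in time $2^{o(N)}$.
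\end{proof}

\begin{remark}[Scope of the theorem]
The proof needs only that satisfiability has no algorithm with running time $2^{\sqrt N}$. It also rules out estimating the value $\OPT$ within the factor $d^c$. The theorem extends to dense HT approximation on any tree, by giving the inner nodes full rank. Finally, padding with zeros does not change $\OPT$, so the theorem persists when $r_i\le n_i^{\varepsilon}$ for any fixed $\varepsilon>0$.
\end{remark}

For compressed inputs, the assumption can be weakened to $\mathrm P\ne\mathrm{NP}$.

\begin{theorem}[Hierarchical Tucker rounding]
\label{thm:ht}
For some absolute constant $C$, HT rounding on perfect binary trees is NP-hard to approximate within the factor $d^{1/(\log\log d)^C}$.
\end{theorem}

\begin{theorem}[Tensor-train rounding]
\label{thm:tt}
For some absolute constant $c'>0$, TT rounding is NP-hard to approximate within the factor $c'\log d$.
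\end{theorem}

The proofs are in Appendices~\ref{app:ht} and~\ref{app:tt}. Lemma~\ref{lem:exact} does not apply to the nested cuts of a tensor train, so Theorem~\ref{thm:tt} uses a different tensor.

\section{Conclusion and Future Work}
\label{sec:end}

Under ETH, the best polynomial-time factor for dense Tucker approximation of large order $d$ lies between $d^c$ and $d$. Unless $\mathrm P=\mathrm{NP}$, the factors for HT and TT rounding must also grow with the order. Our arguments leave two gaps. The exponent $c$ is limited by the uniformity of the hypergraph, and bringing it close to one under ETH appears to need another construction. For tensor trains, we do not know whether a polynomial factor is NP-hard.

\appendix
\section{Appendix: Complete Hardness Proofs}

\subsection{Proof of Lemma~\ref{lem:code}}
\label{app:code}

Minimum distance is multiplicative under tensor products of codes. Take a tensor power of order $O(\log K)$ of the code in Proposition~\ref{prop:mdp}, and raise $w$ to the same power. The distance is now at most $w$ in the satisfiable case and at least $64Kw$ otherwise.

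Choose $D=O(\log K)$ with $s^D$ at least the length of this code. Take a direct sum with repetition codes of length $64Kw$ until the dimension is exactly $s^D$. Both distance bounds are preserved. Let $\ell\le N^{O(\log K)}$ be the final length, and let $G_0\in\F_2^{\ell\times s^D}$ be a generator matrix.

Let $\mathbb K$ be the smallest field of characteristic two with at least $16K\ell$ elements, and identify $[\ell]$ with a subset of $\mathbb K$. Fix a set $I\subset\mathbb K$ of density in $(1/(16Kw),1/(8Kw)]$. A seed $(\alpha_1,\alpha_2)\in\mathbb K^2$ selects the indices $i\in[\ell]$ with $\alpha_1i+\alpha_2\in I$. These selections are pairwise independent. By the union bound, a random seed misses a given set of at most $w$ indices with probability at least $1-1/(8K)$. By Chebyshev's inequality, it misses a given set of at least $64Kw$ indices with probability at most $1/4$.

Apply Proposition~\ref{prop:walk} on the set of seeds with $\lambda=1/(16K)$. For a walk with $Kt$ vertices, let $J\subseteq[\ell]$ be the union of the selected sets. Then $J$ misses a set of the first kind with probability at least
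\[
(1-1/(4K))^{Kt}\ge2^{-t}.
\]
For a set of the second kind, enlarge the set of seeds that miss it to density exactly $1/4>6\lambda$. Then $J$ misses it with probability at most $(1/4+2\lambda)^{Kt}\le2^{-Kt}$.

Let $q$ be the least power of two that is at least $\ell N^{C_0+1}$. Give $G$ one row for every walk and every $\zeta\in\F$, namely the linear form
\[
y\longmapsto\sum_{i\in J}\zeta^i(G_0y)_i .
\]
The number of rows is at most $\ell^2q$ times a constant depending on $K$ and $t$. For large $N$ it is at most $N\ell^2q\le s^{D'}$, with $D'=O(\log K)$ independent of $t$.

A row vanishes on $y$ whenever $J$ misses the support of $G_0y$. This proves (a). For (b), expand $y\ne0$ in a basis of $\F$ over $\F_2$. This shows that $G_0y$ has weight at least $64Kw$. If $J$ meets its support, the displayed sum vanishes for at most $\ell$ values of $\zeta$, and $\ell/q\le1/N$. \qed

\subsection{Proof of Proposition~\ref{prop:quasi}}
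\label{app:quasi}

We first derive a version of the low-degree test for lists of vectors. The passage from a single polynomial to a list is standard.

\begin{lemma}[Decoding lists of vectors]
\label{lem:list}
Fix $0<\varepsilon\le1/4$ and let $N$ be large. Suppose that every $p\in\F^m$ has a list $\Lambda(p)\subseteq\F^L$ of size at most $\varepsilon^{-2}$. Then there is a family $\mathcal F$ of at most $\varepsilon^{-C_1}$ polynomial maps $\F^m\to\F^L$ of degree at most $\Delta$ such that all but an $\varepsilon^2$ fraction of the lines are \emph{good} in the following sense. Every polynomial map of degree at most $\Delta$ on the line that takes values in the lists on at least an $\varepsilon/2$ fraction of the line is the restriction of a member of $\mathcal F$.
\end{lemma}

\begin{proof}
Put $\eta:=\varepsilon^{7C_0+1}$. Let $\mathcal F$ contain all $F$ of degree at most $\Delta$ with $\Pr_p[F(p)\in\Lambda(p)]\ge\eta$. If $\mathcal F$ had $j=\lceil2\varepsilon^{-2}/\eta\rceil$ distinct members, inclusion--exclusion would give
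\[
\E|\Lambda(p)|\ge j\eta-j^2\Delta/q>\varepsilon^{-2}.
\]
Thus $|\mathcal F|\le2\varepsilon^{-2}/\eta\le\varepsilon^{-C_1}$.

Let $\Lambda'(p):=\Lambda(p)\setminus\{F(p):F\in\mathcal F\}$, and suppose that more than an $\varepsilon^2$ fraction of the lines are not good. On each such line, some polynomial map takes values in $\Lambda'$ on a fraction at least $\varepsilon/2-|\mathcal F|\Delta/q\ge\varepsilon/4$. Split $\Lambda'$ into at most $\varepsilon^{-2}$ partial functions. One of them, $f$, has line agreement at least $\varepsilon^5/4\ge\varepsilon^6$, counting only points of its domain. Outside its domain, set $f(p):=(p_1^{\Delta+1},0,\ldots,0)$, where $p_1$ is the first coordinate of $p$.

The scalar function $(p,c)\mapsto c\cdot f(p)$ on $\F^{m+L}$ has degree-$(\Delta+1)$ line agreement at least $\varepsilon^6$. Proposition~\ref{prop:ldt} applies because $m+L\le N$ and $q\ge N^{C_0+1}$. It gives a polynomial $\Phi(p,c)$ of degree at most $\Delta+1$ with agreement at least $\varepsilon^{7C_0}\ge4\eta$.

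For at least a $2\eta$ fraction of the points $p$, the agreement over $c$ is at least $2\eta>(\Delta+1)/q$. For these points, $\Phi(p,c)=c\cdot f(p)$ identically in $c$. The coefficients of the monomials of $\Phi$ that are linear in $c$ therefore form a map $F$ of degree at most $\Delta$ that agrees with $f$ on a fraction at least $2\eta$.

Points outside the original domain contribute at most $(\Delta+1)/q<\eta$ to this agreement. Hence $\Pr_p[F(p)\in\Lambda'(p)]\ge\eta$. This forces $F\in\mathcal F$, which contradicts the definition of $\Lambda'$.
\end{proof}

We record two more facts. First, a nonzero element of $\mathcal P$ vanishes at a random point of $\F^\circ\times\F$ with probability $o(1)$. So, with probability $1-o(1)$, each of $\kappa$ successive random points lowers the dimension of the space of polynomials vanishing at all points so far. A draw is therefore generic with probability $1-o(1)$, independently of the test.

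Second, let $\psi(x):=(-1)^{\operatorname{Tr}(x)}$, where $\operatorname{Tr}:\F\to\F_2$ is the field trace. For $\chi\in(\F^L)^k$,
\begin{equation}
\E_{c\in\mathcal K^\perp}\,\psi\Bigl(\sum_ic_i\cdot\chi_i\Bigr)=\mathbf 1[\chi\in\mathcal K].
\label{eq:orth}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:quasi}(a)]
Take $F\ne0$ from Lemma~\ref{lem:test} and an additive subgroup $H\subset\F$ of index $1/\beta$. Let
\[
S:=\{(p,c):c\cdot F(p)\in H\}.
\]
Then $\dens(S)\le\beta+\Delta/q\le2\beta$. We have $\mathbf 1_H(x)=\beta\sum_{\rho\in H^\perp}\psi(\rho x)$, where $H^\perp$ is the annihilator of $H$ under the trace form and $|H^\perp|=1/\beta$. By \eqref{eq:orth},
\[
\mathcal H(S)=\beta^k\sum_{\rho_1,\ldots,\rho_k\in H^\perp}\Pr\bigl[(\rho_iF(p_i))_{i\in[k]}\in\mathcal K\bigr].
\]
All terms are nonnegative. Keep the $1/\beta$ terms with $\rho_1=\cdots=\rho_k$. We have $F\circ\Gamma\in\mathcal P^L$ and $\Gamma(\lambda_j,0)=o_j$, so $F\circ\Gamma$ is admissible whenever the test accepts $F$. Each kept term is thus at least $2^{-t}(1-o(1))$. Hence $\mathcal H(S)\ge\frac12\beta^{k-1}2^{-t}=\delta$.
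\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quasi}(b)]
Fix $S\subseteq V$ and expand
\[
\mathbf 1_S(p,c)=\sum_{\chi\in\F^L}\widehat f_p(\chi)\,\psi(c\cdot\chi).
\]
Parseval's identity gives $\sum_\chi\widehat f_p(\chi)^2\le1$. By \eqref{eq:orth},
\[
\mathcal H(S)=\underbrace{\E\prod_{i=1}^k\widehat f_{p_i}(0)}_{I_1}
+\underbrace{\E\sum_{\chi\in\mathcal K\setminus\{0\}}\prod_{i=1}^k\widehat f_{p_i}(\chi_i)}_{I_2}.
\]
Put $\varepsilon:=\beta^k/8$, and note that $\varepsilon\ge2^{-3kt}$.

\smallskip\noindent\textbf{Bound on $I_1$.}
Let $X:=\E_\tau\widehat f_{\Gamma(\tau)}(0)\in[0,1]$, a function of $\Gamma$. Then $I_1=\E X^k$ and $\E X=\dens(S)$. Over the choice of $z$ and $z'$, the points $\Gamma(\lambda,\mu)$ and $\Gamma(\lambda',\mu')$ are independent and uniform unless $(Z(\lambda),\mu)$ and $(Z(\lambda'),\mu')$ are proportional. For two random parameter points this exception has probability $1/q$. Hence $\operatorname{Var}X\le1/q$, and
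\[
I_1\le\dens(S)^k+k/\sqrt q\le\dens(S)^k+\varepsilon.
\]

\smallskip\noindent\textbf{Bound on $I_2$.}
Only generic draws contribute. Fix the test, $\Gamma$, and generic $\tau_1,\ldots,\tau_{2\kappa}$. Evaluation on either interpolating tuple is a bijection $\mathcal P^L\to(\F^L)^\kappa$. Apply the Cauchy--Schwarz inequality to the two halves of the product, and then Parseval's identity. This gives
\[
\sum_{P\in\mathcal P^L}\prod_{i=1}^{2\kappa}\bigl|\widehat f_{p_i}(P(\tau_i))\bigr|\le1.
\]
These weights do not depend on $\tau_k$. Averaging over $\tau_k$, we obtain
\[
|I_2|\le\E\ \max_{P\ne0\text{ admissible}}\ \E_\tau\bigl|\widehat f_{\Gamma(\tau)}(P(\tau))\bigr|.
\]
Define $\Lambda(p):=\{\chi:|\widehat f_p(\chi)|\ge\varepsilon\}$, which has at most $\varepsilon^{-2}$ elements. Call $P$ \emph{popular} if $\Pr_\tau[P(\tau)\in\Lambda(\Gamma(\tau))]\ge\varepsilon$. Then
\begin{equation}
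|I_2|\le2\varepsilon+\Pr[\text{some nonzero admissible $P$ is popular}].
\label{eq:popular}
\end{equation}

Take $\mathcal F$ from Lemma~\ref{lem:list}; it depends only on $S$. For every $\lambda\in\F^\circ$, the map $\Gamma(\lambda,\cdot)$ is a uniformly random line. By Markov's inequality, with probability at least $1-4\varepsilon$ this line is good for all but an $\varepsilon/4$ fraction of the $\lambda$.

Suppose that this event occurs and that $P$ is popular. For at least an $\varepsilon/2$ fraction of the $\lambda$, the map $P(\lambda,\cdot)$ takes values in the lists on at least an $\varepsilon/2$ fraction of its line. So for at least an $\varepsilon/4$ fraction of the $\lambda$, it is the restriction of a member of $\mathcal F$. One member $F$ occurs for at least
\[
\varepsilon|\F^\circ|/(4|\mathcal F|)>g\Delta
\]
values of $\lambda$. The degree bound in $\lambda$ then forces $P=F\circ\Gamma$. If $P$ is also nonzero and admissible, then $F\ne0$ and the test accepts $F$.

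By \eqref{eq:K}, we have $2^{-Kt}\le\varepsilon^{C_1+2}$. Lemma~\ref{lem:test} and a union bound over $\mathcal F$ show that the probability in \eqref{eq:popular} is at most
\[
4\varepsilon+\varepsilon^{-C_1}2^{1-Kt}\le4\varepsilon+2\varepsilon^2\le5\varepsilon.
\]
Thus $|I_2|\le7\varepsilon$, and $\mathcal H(S)\le\dens(S)^k+8\varepsilon=\dens(S)^k+\beta^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ht}}
\label{app:ht}

Use the verifier of Proposition~\ref{prop:pcp}, and call each of its random strings a \emph{check}. By adding ignored positions, we may assume that every check reads exactly $Q\ge2$ distinct positions. Put $\alpha:=N^{1/Q}/4$. By adding symbols that are always rejected, we may assume $|\Sigma|\ge\alpha$, while still $|\Sigma|^Q\le N^{O(1)}$. We may also assume that every check accepts some answer, since otherwise $\varphi$ is unsatisfiable.

Let $\Omega$ consist of the triples $(i,a,z)$, where $i$ is a proof position, $a\in\Sigma$, and $z$ is a check that reads $i$. The last component only provides multiplicity. Let $\Xi:=\Sigma^Q\times\{0,1\}$.

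For each check $u$, create $|\Omega||\Xi|$ identical maps $\pi_j$, each with budget one. Their symbols are the answers accepted by $u$ and an extra symbol $\bot$. Set $\pi_j((i,a,z),(y,b)):=y$ if $b=1$, the check $u$ reads $i$, and $y$ is an accepted answer assigning $a$ to $i$. In all other cases the value is $\bot$.

If $\varphi$ is satisfiable, let each $E_j$ contain the answer given by a fixed correct proof. Only triples that agree with this proof can be hit, so the loss is at most $1/|\Sigma|$.

If $\varphi$ is unsatisfiable, we claim that every solution has loss at least $\alpha/(2|\Sigma|)$. If some $E_j=\{\bot\}$, the loss is at least $1/2$. If $\dens(R)\ge\alpha/|\Sigma|$, the claim follows from \eqref{eq:load}. So assume that neither holds.

The load does not depend on $z$, so $R$ defines a list $R_i\subseteq\Sigma$ at each position $i$. The expected list size at a random position of a random check is $|\Sigma|\dens(R)<\alpha$. Hence at least half of the checks have average list size at most $2\alpha$. Suppose that each of these had an accepted answer inside the lists. Choose a proof at random from the lists, using an arbitrary symbol where a list is empty. By the inequality of arithmetic and geometric means, it is accepted with probability at least $\frac12(2\alpha)^{-Q}>1/N$. This contradicts soundness.

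So some check has no accepted answer inside the lists. Each of its maps contributes at least $1/(|\Omega||\Xi|)$ to $\E[\theta\,\mathbf 1_{\Omega\setminus R}]$. By \eqref{eq:load}, the loss is at least $1/2$, which proves the claim. By Lemma~\ref{lem:exact}, the Tucker gap is at least $\alpha/2$.

It remains to put \eqref{eq:tensor} in HT form. Make the two modes with index $j$ siblings, and pair the $\Omega$-mode with a mode of size one. Add modes of size one until $d$ is a power of two with $N\le d\le N^{O(1)}$. The tensor is a sum of $|\Omega|$ terms, each a tensor product over the sibling pairs. This gives an explicit HT representation of polynomial size, with inner ranks at most $|\Omega|$.

Set the inner target ranks to $|\Omega|$. Projecting the leaf modes preserves the form of the sum, so the inner constraints do not change $\OPT$. Finally, $\alpha/2=N^{1/Q}/8>d^{1/(\log\log d)^C}$ for a suitable constant $C$ and large $N$. \qed

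\subsection{Proof of Theorem~\ref{thm:tt}}
\label{app:tt}

Let $\Omega$ be a family of $M\ge2$ sets that covers $U$, and let $w$ be the minimum size of a cover. Let $u_1,\ldots,u_h$ list every element of $U$ exactly $2M$ times. For $\omega\in\Omega$ and $\xi\in[2M]$, put $\pi_j(\omega,\xi):=\xi$ if $u_j\in\omega$, and $\pi_j(\omega,\xi):=\bot$ otherwise.

The tensor has modes $0,\ldots,h$. It is $\T:=\sum_\omega\T_\omega$, where
\[
\T_\omega:=\sum_{\xi_1,\ldots,\xi_h\in[2M]}\ \bigotimes_{j=0}^he_{(\omega,\ \pi_j(\omega,\xi_j),\ \xi_{j+1})}.
\]
The undefined components in modes $0$ and $h$ are omitted. Put $\nu:=\|\T_\omega\|_F^2=(2M)^h$.

Cut $j$ lies between modes $j-1$ and $j$. Its \emph{state} $\sigma_j:=(\omega,\pi_j(\omega,\xi_j))$ can be read from the index in either of these modes. Across the cut,
\[
\T=\sum_\sigma\ell_{j,\sigma}\otimes r_{j,\sigma},
\]
where the nonzero $0/1$ vectors $\ell_{j,\sigma}$ have disjoint supports, and so do the $r_{j,\sigma}$. Using the states as bond indices gives a TT representation of polynomial size. Set the target rank at cut $j$ to the number of its states minus $2M$. We show that
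\begin{equation}
\nu w/2\le\OPT\le\nu w.
\label{eq:tt}
\end{equation}
Since $d=2M|U|+1$, the theorem then follows from Proposition~\ref{prop:cover}.

For the upper bound, delete $\T_\omega$ for all $\omega$ in a minimum cover. This removes at least $2M$ states at every cut.

For the lower bound, let $\X$ be feasible. The span of the $\ell_{j,\sigma}$ contains a subspace of dimension $2M$ that is orthogonal to the columns of the unfolding of $\X$ at cut $j$. Let $\Pi_j$ be the orthogonal projector onto this subspace, acting on modes $0,\ldots,j-1$. Then $\Pi_j\X=0$. Define
\[
a_j(\sigma):=\frac{\langle\ell_{j,\sigma},\Pi_j\ell_{j,\sigma}\rangle}{\|\ell_{j,\sigma}\|^2}\in[0,1],
\qquad
\theta_j(\omega):=\E_\xi\,a_j(\omega,\pi_j(\omega,\xi)).
\]
Then $\sum_\sigma a_j(\sigma)=2M$, and
\begin{equation}
\langle\T_\omega,\Pi_j\T_\omega\rangle=\|\Pi_j\T_\omega\|_F^2=\nu\,\theta_j(\omega).
\label{eq:diag}
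\end{equation}

Now let $i<j$. The projector $\Pi_i$ does not act on modes $j-1$ and $j$, so these modes show the same state $\sigma_j$ on the support of $\Pi_i\T_\omega$. Expand $\Pi_j\T_\omega$ in the tensors $\ell_{j,\sigma'}\otimes r_{j,\sigma}$. Only the terms with $\sigma'=\sigma$ can have a nonzero inner product with $\Pi_i\T_\omega$. Their sum is $\T_\omega$ with every entry multiplied by $a_j(\sigma_j)$. This multiplier is read from mode $j$, so it changes only the right factors at cut $i$, and it keeps their supports disjoint. Hence
\begin{equation}
\langle\Pi_i\T_\omega,\Pi_j\T_\omega\rangle=\nu\,\E[a_i(\sigma_i)a_j(\sigma_j)\mid\omega]=\nu\,\theta_i(\omega)\theta_j(\omega),
\label{eq:off}
\end{equation}
where the last step uses the independence of $\xi_i$ and $\xi_j$.

Let $\X_\omega$ be the part of $\X$ whose index in mode $h$ has first component $\omega$. No $\Pi_j$ acts on mode $h$, so $\Pi_j\X_\omega=0$. Put $\mathcal Y_\omega:=\sum_j\Pi_j\T_\omega$ and $\theta(\omega):=\sum_j\theta_j(\omega)$. By \eqref{eq:diag} and \eqref{eq:off},
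\[
\langle\T_\omega-\X_\omega,\mathcal Y_\omega\rangle=\nu\,\theta(\omega),
\qquad
\|\mathcal Y_\omega\|_F^2\le\nu\bigl(\theta(\omega)+\theta(\omega)^2\bigr).
\]
The Cauchy--Schwarz inequality gives $\|\T_\omega-\X_\omega\|_F^2\ge\nu/2$ whenever $\theta(\omega)\ge1$.

It remains to see that the sets with $\theta(\omega)\ge1$ cover $U$. At most $M$ states at cut $j$ have the form $(\omega,\bot)$, so
\[
\sum_{\omega\ni u_j}\theta_j(\omega)\ge\frac{2M-M}{2M}=\frac12.
\]
Summing over the $2M$ occurrences of an element $u$ gives $\sum_{\omega\ni u}\theta(\omega)\ge M$. So some set containing $u$ has $\theta(\omega)\ge1$. There are therefore at least $w$ such sets. Since $\|\T-\X\|_F^2=\sum_\omega\|\T_\omega-\X_\omega\|_F^2$, this proves \eqref{eq:tt}. \qed

\end{document}
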